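\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Minimax Terminal-Cost Control of Finite Systems Has
Horizon-Independent Memory Exactly on Tree-Nested Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which networks admit optimal decentralized minimax strategies whose memory does not grow with the horizon. A network consists of plant blocks and agents which exchange signals with fixed delays, and every action enters the plant. We consider all finite systems on the network, with deterministic strategies and a shared terminal cost. We prove that memory is bounded for all these systems if and only if, for any two agents, the signals known to both separate them in the network graph. In that case, the agents form a tree of nested subsystems. We then give a dynamic program whose running time is linear in the horizon, and we find the exact tower height of the memory as a function of the system size. On every other network, one fixed time-invariant system requires a number of bits linear in the horizon, and the optimal cost is NEXP-hard to compute for systems of a fixed size. Linear growth occurs even for three independent, perfectly observed plants when one agent listens to the other two.
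\end{abstract}

\section{Introduction}

Agents in a decentralized system accumulate data for as long as the system runs. Optimal control over a long horizon is practical only if each agent can compress its data into a statistic with a time-invariant domain, and the search for such statistics goes back to Witsenhausen \cite{wits}. They are known for particular information structures, including partial history sharing \cite{nmt}, control sharing \cite{mahajan}, independent plants without communication \cite{goldman}, and linear quadratic Gaussian (LQG) systems on multitrees \cite{nl}. Each of these results gives a sufficient condition.

For a worst-case terminal cost, a single agent can use the set of feasible states in a dynamic program (DP) \cite{br}. This approach extends to partial history sharing \cite{gagrani}. Dave, Venkatesh, and Malikopoulos \cite{dvm} extended it further to \textit{nested subsystems}, where groups of agents are totally ordered by their common information. Their work raises three questions. How far can the total order be relaxed when the plant is itself a network? How should agents be allocated to subsystems? Are the iterated power sets in their information states necessary?

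The closest classifications come from distributed synthesis for temporal specifications. With a global specification, synthesis is decidable for hierarchical information \cite{pr79,pr90,bmv}, and an architecture is decidable exactly when it has no information fork \cite{fs}. Local specifications admit more architectures \cite{mt,fp}. In these models, a specification can inspect the inputs and outputs of an agent together. In a networked plant, an agent may observe blocks which are entirely disconnected from the block it drives. Then no part of the plant sees both, and the blocks interact only through their terminal states in the cost.

In this paper, we consider arbitrary finite networks of plant blocks and agents. Outputs and actions may be delivered to any agents with any fixed delays, and we assume that every action enters some block. An agent \textit{knows} a signal if it reads the signal or can reconstruct it from what it reads. We call the network \textit{tree-nested} if every undirected path between two agents contains a signal which both know.

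Our main contribution is a classification of these networks for finite systems with a terminal cost and deterministic strategies (Theorem \ref{thm:main}). It has three parts. (1) A tree-nested network has a canonical allocation of agents to a tree of subsystems, which yields a DP and optimal strategies with horizon-independent memory (Theorem \ref{thm:dp}). (2) On any other network, some time-invariant system needs a number of bits linear in the horizon, and no algorithm computes the optimal cost in time polynomial in the horizon, even for systems of a fixed size (Theorem \ref{thm:neg}). (3) On each tree-nested network in which some agent receives information from the plant, our memory bound has the optimal tower height (Theorem \ref{thm:tower}).

The main new tool is Lemma \ref{lem:force}. It shows that a terminal cost alone can force an agent to relay and compare data at every time, in a way which reveals nothing further to the other agents. Our DP builds on the prescriptions of \cite{nmt,gagrani,dvm} and the iterated subset construction of \cite{pr79}. Our lower bounds also use established devices: consistency checks between two agents \cite{pr79,pr90,frs}, tilings \cite{berger,bernstein}, nested counters \cite{stockmeyer,pr79}, and encryption of visible actions \cite{fs}.

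Section \ref{sec:form} introduces the model. Section \ref{sec:equiv} converts a tree-nested network into an equivalent system without delays. Section \ref{sec:main} contains the DP, the lower bounds, and the classification. Section \ref{sec:ex} treats an example with three independent plants, and Section \ref{sec:conc} concludes.

\section{Problem Formulation} \label{sec:form}

A \textit{network} has finite sets of plant blocks $\mathcal{P}$, agents $\mathcal{K}$, and signals $\mathcal{S}$. Blocks and agents are called \textit{nodes}. Each signal is emitted by one node and read by a set of nodes, and it is \textit{incident} to all of these nodes. A signal is an \textit{output} if a block emits it and an \textit{action} if an agent emits it. Throughout, we assume that each agent has at least one action and that each action is read by at least one block. Agent $k$ reads signal $s$ with a fixed integer delay $\delta(s,k)$, which is at least $0$ for outputs and at least $1$ for actions. Let $D\geq 1$ bound all delays.

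A \textit{system} on the network assigns a finite set $\mathcal{Z}^s$ to each signal, and finite sets of states $\mathcal{X}^p$, initial states $\mathcal{X}^p_0\subseteq\mathcal{X}^p$, and disturbances $\mathcal{W}^p$ to each block. All these sets are nonempty. For $t=0,\dots,T-1$, block $p$ evolves as
\begin{align}
 Z^s_t &= h^s_t(X^p_t) \quad \text{for each output $s$ of $p$},\\
 X^p_{t+1} &= f^p_t\big(X^p_t,(Z^s_t : p \text{ reads } s),W^p_t\big).
\end{align}
The \textit{primitive variables} $X^p_0$ and $W^p_t$ are independent uncertain variables \cite{nair}, i.e., every combination of their feasible values can occur. Measurement noise is included in the state. The agents share a terminal cost $d(X_T)\in\mathbb{R}$, where $X_T:=(X^p_T:p\in\mathcal{P})$. The \textit{size} of the system is the largest cardinality among the sets $\mathcal{Z}^s,\mathcal{X}^p,\mathcal{W}^p$. The system is \textit{time-invariant} if $f^p_t$ and $h^s_t$ do not depend on $t$, in which case it is defined for every horizon $T\geq1$.

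At time $t$, agent $k$ receives $Y^k_t:=(Z^s_{t-\delta(s,k)}: k\text{ reads }s)$, where values at negative times are blank. It selects the values of its actions as $U^k_t=g^k_t(Y^k_{0:t})$. A strategy $\boldsymbol{g}:=(g^k_t)$ and a realization of the primitive variables determine a \textit{run}. The performance $\mathcal{J}(\boldsymbol{g})$ is the maximum of $d(X_T)$ over all runs.

\begin{problem} \label{prob:1}
Given a system and a horizon $T$, find a strategy which minimizes $\mathcal{J}(\boldsymbol{g})$.
\end{problem}

\begin{definition}
Agent $k$ uses \textit{memory} $m$ if, in all runs, its actions are generated by a recursion $(M^k_{t+1},U^k_t)=\gamma^k_t(M^k_t,Y^k_t)$ with $M^k_t\in\{1,\dots,m\}$ and $M^k_0=1$. A strategy has memory $m$ if every agent uses memory $m$.
\end{definition}

Thus, the agent stores $\log_2 m$ bits, and the maps $\gamma^k_t$ may depend arbitrarily on $t$ and $T$. For a fixed size, every strategy has memory $2^{O(T)}$. Next, we describe what each agent can reconstruct.

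\begin{definition}
A \textit{chain} is a sequence of signals $s_0,\dots,s_e$, $e\geq0$, where $s_0$ is an output and each later member is an action of an agent who reads the preceding member. A signal is \textit{live} if it ends a chain. It is \textit{hidden from} agent $k$ if it ends a chain of which $k$ reads no member, and it is \textit{known to} $k$ otherwise. The \textit{audience} $A(s)$ is the set of agents who know $s$.
\end{definition}

\begin{definition}
Consider the undirected graph which joins each node to its incident signals. The network is \textit{tree-nested} if every path between two distinct agents contains a signal known to both. Its \textit{height} $H$ is the maximum, over $k\in\mathcal{K}$, of the number of distinct audiences among the live signals known to $k$.
\end{definition}

These notions do not involve the delays, and they can be computed in polynomial time by graph searches.

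\begin{lemma} \label{lem:know}
(a) An agent knows all signals incident to it, and it knows an output only if it reads that output.

(b) If $s$ is hidden from $j$, then $s$ ends a chain of signals hidden from $j$. Every agent who knows $s$ reads a member of this chain.

(c) If $k$ knows but does not read an action of $k'$, then $k$ knows every signal which $k'$ knows.
\end{lemma}

\begin{proof}
An agent reads the penultimate member of any chain ending in one of its actions, and an output is a chain by itself. This gives (a). Part (b) holds because a prefix of a chain is a chain. For (c), suppose that a signal known to $k'$ ends a chain of which $k$ reads no member. Cut this chain at a member read by $k'$ and append the given action. Then the action is hidden from $k$, a contradiction.
\end{proof}

\begin{remark}
Suppose that there is only one block, so that it is incident to every signal. By Lemma \ref{lem:know}, the network is tree-nested exactly when the sets of signals known to the agents are totally ordered by inclusion. This covers the nested subsystems of \cite{dvm} with fixed delays, and it corresponds to the absence of forks in \cite{fs}. With several blocks, no total order is needed. For instance, the control sharing network of \cite{mahajan} is tree-nested with $H\leq2$ for any number of agents.
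\end{remark}

\section{Equivalent System with Tree-Nested Information} \label{sec:equiv}

In this section, we assume that the network is tree-nested. We first allocate its signals and agents to the vertices of a rooted tree, which we call \textit{subsystems}. A \textit{root path} is the path from the root $\rho$ to some subsystem. Two signals are \textit{adjacent} if they are incident to a common node, and connectedness of a set of signals refers to this relation.

\begin{lemma} \label{lem:tree}
There is a rooted tree with sets $B^n\subseteq\mathcal{S}$ and $A^n\subseteq\mathcal{K}$ at its subsystems $n$, such that:

(a) The sets $B^n$ partition $\mathcal{S}$, and only $B^\rho$ may be empty. All signals in $B^n$ have audience $A^n$. Moreover, $A^\rho=\mathcal{K}$, and $A^n$ strictly decreases from parent to child.

(b) The signals incident to any one node belong to subsystems on a single root path.

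(c) For $n\neq\rho$, let $S^n$ be the union of the sets $B^{n'}$ in the subtree of $n$. Then $S^n$ is connected, each of its members ends a chain inside $S^n$, and each agent in $A^n$ reads a member of $S^n$.

(d) For each agent $k$, the subsystems $n$ with $k\in A^n$ form a root path. We denote its last subsystem by $n(k)$.
\end{lemma}

\begin{proof}
We claim that a nonempty connected set of signals has a member whose audience contains those of all its members. Take a member $s$ with an inclusion-maximal audience. If the claim fails, follow a path in the set from $s$ to the first signal $s'$ with $A(s')\not\subseteq A(s)$. Choose $j\in A(s')\setminus A(s)$ and, by maximality, $i\in A(s)\setminus A(s')$. The signals before $s'$ on this path are hidden from $j$. By Lemma \ref{lem:know}(b), agent $i$ is joined to $s$ through signals hidden from $j$, and $s'$ is joined to agent $j$ through signals hidden from $i$. Thus, $i$ and $j$ are joined without a signal known to both, a contradiction.

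Set $S^\rho:=\mathcal{S}$ and $A^\rho:=\mathcal{K}$. Recursively, let $B^n:=\{s\in S^n:A(s)=A^n\}$. Give $n$ one child $n'$ for each connected component $S^{n'}$ of $S^n\setminus B^n$, and let $A^{n'}$ be the largest audience in that component. This yields (a). By construction, a signal outside $S^n$ which is adjacent to $S^n$ belongs to a proper ancestor of $n$. Hence, adjacent signals belong to comparable subsystems, which yields (b).

For (c), choose an agent $j\notin A^n$ in the audience of the parent of $n$. Each $s\in S^n$ ends a chain of signals hidden from $j$. Since $j$ knows the signals of all proper ancestors of $n$, this chain lies in $S^n$. If $s\in B^n$, then every agent in $A^n$ reads a member of the chain.

Finally, an agent in the audiences of two siblings would read a signal in each of their components. These signals would be adjacent, which is impossible. Together with (a), this yields (d).
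\end{proof}

Let $Z^{[n]}_t$ collect the values at time $t$ of the signals on the root path of $n$. The signals known to agent $k$ are exactly those in $Z_t^{[n(k)]}$. We define the \textit{private information} of $k$ as
\begin{equation*}
 L^k_t:=\big(Z^s_\tau: k\text{ reads }s,\ t-D<\tau\leq t-\delta(s,k)\big).
\end{equation*}
Then $Y^k_{0:t}$ is a function of $Z^{[n(k)]}_{0:t-D}$ and $L^k_t$. As in \cite{dvm}, a \textit{partial action} $\Gamma^k_t$ is a map from the values of $L^k_t$ to the values of $U^k_t$.

The equivalent system operates as follows. At each $t$, subsystem $n$ selects a control $\hat U^n_t=\hat g^n_t(Z^{[n]}_{0:t-1})$. This control specifies $\Gamma^k_{t+D-1}$ for every agent with $n(k)=n$, and at $t=0$ it specifies all of $\Gamma^k_{0:D-1}$. Then the values of \textit{all} signals at time $t$, including the actions, are chosen arbitrarily. Two kinds of monitors detect impossible choices.

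\textit{1) The monitor of block $p$} is placed at a subsystem whose root path contains all signals incident to $p$. It stores a set $P^p_t\subseteq\mathcal{X}^p$, with $P^p_0:=\mathcal{X}^p_0$. To obtain $P^p_{t+1}$, it discards the states whose outputs differ from the chosen values. It then applies $f^p_t$ to the remaining states, with the chosen inputs and all disturbances.

\textit{2) The monitor of agent $k$} is placed at $n(k)$. It stores the $D-1$ pending partial actions of $k$, the last $D-1$ values of each signal read by $k$, and a flag. The flag is raised permanently if the chosen values of the actions of $k$ differ from $\Gamma^k_t(L^k_t)$.

Let $Q^n_t\in\mathcal{Q}^n$ collect the monitors at $n$. It has a fixed initial value and a deterministic evolution
\begin{equation}
 Q^n_{t+1}=\hat f^n_t\big(Q^n_t,\hat U^n_t,Z^{[n]}_t\big).
\end{equation}
For $Q_T:=(Q^n_T)_n$, let $\hat d(Q_T)$ be the maximum of $d$ over $\prod_pP^p_T$. We set $\hat d(Q_T):=-\infty$ if this product is empty or a flag is raised. Let $\hat{\mathcal{J}}(\hat{\boldsymbol{g}})$ be the maximum of $\hat d(Q_T)$ over all choices of signal values.

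\begin{problem} \label{prob:2}
Find $\hat{\boldsymbol{g}}$ which minimizes $\hat{\mathcal{J}}(\hat{\boldsymbol{g}})$.
\end{problem}

\begin{lemma} \label{lem:equiv}
Problems \ref{prob:1} and \ref{prob:2} have the same optimal cost, and the agents can execute any $\hat{\boldsymbol{g}}$ with performance $\hat{\mathcal{J}}(\hat{\boldsymbol{g}})$. In this execution, agent $k$ computes $Z^{[n(k)]}_t$ at time $t+D$, using only $Y^k_{t:t+D}$ and the pairs $(Q^n_t,\hat U^n_t)$ on the root path of $n(k)$.
\end{lemma}

\begin{proof}
Fix $\hat{\boldsymbol{g}}$ and consider the original system with $U^k_t=\Gamma^k_t(L^k_t)$. The signals of any run raise no flag and give $X_T\in\prod_pP^p_T$. Conversely, take signal values which raise no flag, and take $x\in\prod_pP^p_T$. Each block has an initial state and disturbances for which, when driven by the chosen inputs, it emits the chosen outputs and ends in $x^p$. These primitive variables are jointly feasible. By induction on $t$, their run reproduces all chosen values. Thus, the performance is $\hat{\mathcal{J}}(\hat{\boldsymbol{g}})$. Every strategy $\boldsymbol{g}$ arises in this way, by fixing the data up to time $t-D$ in $g^k_t$.

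It remains to prove the last assertion, since it lets agent $k$ recursively compute $\hat U^{n(k)}_{t+1}$, and hence $\Gamma^k_{t+D}$, at time $t+D$. The values at time $t$ of the signals read by $k$ appear in $Y^k_{t:t+D}$. By Lemma \ref{lem:know}, any other signal known to $k$ is an action of an agent $k'$ whose known signals are all known to $k$. Then $n(k')$ is on the root path of $n(k)$. The pair $(Q^{n(k')}_t,\hat U^{n(k')}_t)$ contains $\Gamma^{k'}_t$ and the entries of $L^{k'}_t$ from times before $t$. The entries from time $t$ are outputs, because actions have positive delays. These outputs are known to $k$ and thus read by $k$. Hence, $k$ can evaluate $\Gamma^{k'}_t(L^{k'}_t)$.
\end{proof}

\section{Main Results} \label{sec:main}

In this section, we solve Problem \ref{prob:2} and then prove the lower bounds. We write $\exp_0(x):=x$ and $\exp_{e+1}(x):=2^{\exp_e(x)}$. The letter $c$ denotes positive constants which depend only on the network.

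\subsection{Dynamic Programming on Tree-Nested Networks}

Starting from the leaves, we define the sets of \textit{information states} and \textit{complete actions} of subsystem $n$ as
\begin{equation}
 \mathcal{I}^n:=\mathcal{Q}^n\times\prod_{n'}2^{\mathcal{I}^{n'}},\qquad
 \Theta^n:=\hat{\mathcal{U}}^n\times\prod_{n'}(\Theta^{n'})^{\mathcal{I}^{n'}}.
\end{equation}
Here and below, $n'$ ranges over the children of $n$, and $\hat{\mathcal{U}}^n$ is the set of controls of $n$. Thus, a complete action $\theta=(\hat u,(\psi^{n'})_{n'})$ contains a prescription $\psi^{n'}:\mathcal{I}^{n'}\to\Theta^{n'}$ for each child.

Let $\pi=(Q,(I^{n'})_{n'})\in\mathcal{I}^n$, and let $z$ be a value of $Z^{[n]}_t$. The update $\Phi^n_t(\pi,\theta,z)\in\mathcal{I}^n$ has first component $\hat f^n_t(Q,\hat u,z)$, and its component for child $n'$ is
\begin{equation} \label{eq:update}
 \Big\{\Phi^{n'}_t\big(\pi',\psi^{n'}(\pi'),(z,z')\big): \pi'\in I^{n'},\ z'\in\prod_{s\in B^{n'}}\mathcal{Z}^s\Big\}.
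\end{equation}
The initial information state is $\Pi^n_0:=(Q^n_0,(\{\Pi^{n'}_0\})_{n'})$. The joint monitor states represented by $\pi$ form the set
\begin{equation*}
 [\![\pi]\!]:=\{Q\}\times\prod_{n'}\ \bigcup_{\pi'\in I^{n'}}[\![\pi']\!].
\end{equation*}
For $\pi\in\mathcal{I}^\rho$, with $\max\emptyset:=-\infty$, the DP is
\begin{align}
 V_T(\pi)&:=\max\big\{\hat d(Q_T):Q_T\in[\![\pi]\!]\big\},\\
 V_t(\pi)&:=\min_{\theta\in\Theta^\rho}\max_{z}V_{t+1}\big(\Phi^\rho_t(\pi,\theta,z)\big). \label{eq:dp}
\end{align}
The \textit{DP strategy} selects a minimizer $\theta^\rho_t$ in \eqref{eq:dp} at $\Pi^\rho_t$. Every other subsystem $n$ obtains $\theta^n_t$ by applying the prescription of its parent to $\Pi^n_t$. Each subsystem uses the control in $\theta^n_t$ and sets $\Pi^n_{t+1}:=\Phi^n_t(\Pi^n_t,\theta^n_t,Z^{[n]}_t)$.

\begin{lemma} \label{lem:dp}
The DP strategy is optimal in Problem \ref{prob:2}, and its performance is $V_0(\Pi^\rho_0)$.
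\end{lemma}

\begin{proof}
Under the DP strategy, the first component of $\Pi^n_t$ is $Q^n_t$, and by \eqref{eq:update} its component for $n'$ contains $\Pi^{n'}_t$. Hence $Q_T\in[\![\Pi^\rho_T]\!]$. Since $V_t(\Pi^\rho_t)$ is non-increasing in $t$, the performance is at most $V_0(\Pi^\rho_0)$.

For the converse, fix any $\hat{\boldsymbol{g}}$. A history $\eta$, i.e., a value of $Z^{[n]}_{0:t-1}$, determines $Q^n_t$. We say recursively that $\eta$ \textit{realizes} $\pi=(Q,(I^{n'})_{n'})$ if $Q$ is this value of $Q^n_t$ and each $\pi'\in I^{n'}$ is realized by some extension of $\eta$ to the signals in $B^{n'}$.

We claim that if $\eta$ realizes $\pi$, then there is a $\theta$ such that, for all $z$, the history $\eta$ followed by $z$ realizes $\Phi^n_t(\pi,\theta,z)$. We use induction from the leaves. Set $\hat u:=\hat g^n_t(\eta)$. For each $\pi'\in I^{n'}$, choose one extension of $\eta$ which realizes it, and let $\psi^{n'}(\pi')$ be the complete action given by the induction hypothesis. Define $\psi^{n'}$ arbitrarily elsewhere. Then every element of \eqref{eq:update} is realized as required.

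Suppose that a history of length $T$ realizes $\pi\in\mathcal{I}^\rho$. Each element of $[\![\pi]\!]$ is then the value of $Q_T$ for some choice of all signals, because the subtrees of distinct children have disjoint sets of signals and their extensions can be combined. Thus, $V_T(\pi)\leq\hat{\mathcal{J}}(\hat{\boldsymbol{g}})$. By the claim and backward induction, $V_t(\pi)\leq\hat{\mathcal{J}}(\hat{\boldsymbol{g}})$ whenever a history of length $t$ realizes $\pi$. The empty history realizes $\Pi^\rho_0$.
\end{proof}

\begin{theorem} \label{thm:dp}
Consider a tree-nested network of height $H$ and a system of size at most $q$, where $q\geq2$. For every $T$, Problem \ref{prob:1} has an optimal strategy with memory at most $\exp_H(q^c)$. For fixed $q$, it can be computed in $O(T)$ operations. If the system is time-invariant with rational costs, then the optimal cost is eventually periodic in $T$, with a computable period and transient.
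\end{theorem}

\begin{proof}
We first merge blocks which are joined by an output that no agent reads, and we delete all such outputs. These outputs are known to nobody. Hence, the other audiences, the height, and tree-nestedness are preserved, and the size becomes at most $q^c$. Every signal now has a nonempty audience, so every subsystem lies on the root path of some $n(k)$.

By Lemmas \ref{lem:equiv} and \ref{lem:dp}, agent $k$ can execute the optimal DP strategy by storing its last $D$ readings and one information state for each subsystem on the root path of $n(k)$. We have $|\mathcal{Q}^n|\leq\exp_1(q^c)$. Thus, $|\mathcal{I}^n|\leq\exp_e(q^c)$ if the subtree of $n$ has $e$ levels.

All signals outside $B^\rho$ are live. If $B^\rho$ also contains a live signal, then the tree has $H$ levels and the memory bound follows. Otherwise, it has $H+1$ levels. A signal which is not live is emitted by an agent who reads no live signal. By induction on time, such signals take the same values in all runs. So $\Pi^\rho_t$ depends only on $t$ and need not be stored, and the bound follows again.

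For fixed $q$, each step of \eqref{eq:dp} processes tables of bounded size. In a time-invariant system, the operator in \eqref{eq:dp} is the same for all $t\geq1$. It acts on the finite set of functions from $\mathcal{I}^\rho$ to the range of $d$ together with $-\infty$. Iterating it until a function repeats proves the last assertion.
\end{proof}

\subsection{Enforcing Actions with a Terminal Cost} \label{sub:force}

In this subsection, the network is arbitrary, and we describe a family of systems which we use in both lower bounds. Fix an alphabet $\Sigma:=\{0,\dots,a-1\}$ with $a\geq2$. We divide time into \textit{rounds} $\tau=0,1,\dots$ of
\begin{equation}
 R:=(|\mathcal{S}|+1)D+1
\end{equation}
steps, called phases $0,\dots,R-1$. The value of a signal is a tuple of \textit{fields}. A field scheduled in a given phase must be filled in that phase and blank in all others. Anything written up to phase $|\mathcal{S}|D$ reaches its readers within the round. For each action, we designate one block which reads it as its \textit{recorder}.

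\textit{1) Layers.} A \textit{carrier} is a set of signals in which every member ends a chain inside the set. For a member $s$, let $e(s)<|\mathcal{S}|$ be the least number of actions in such a chain. If $s$ is an action, choose its predecessor on a shortest such chain as its parent. Following parents leads to an output, the \textit{origin} of $s$.

A \textit{layer} $\alpha$ on the carrier adds one field to each member. On an output $o$, the block emits a letter $\alpha_\tau(o)\in\Sigma$ in phase $0$. This letter is chosen freely by the preceding disturbance, or by the initial state if $\tau=0$. We call the sequence $\alpha(o)$ a \textit{stream}, and distinct streams are chosen independently. For an action $s$ with origin $o$, we set $\alpha_\tau(s):=\alpha_\tau(o)$. Its field has range $\Sigma$, is scheduled in phase $e(s)D$, and has \textit{target} $\alpha_\tau(s)$.

\textit{2) Tests.} A \textit{test} at a node $v$ is a difference $\alpha_\tau(s)-\beta_\tau(s')$, evaluated in every round. Here, $\alpha$ and $\beta$ are layers, and $s$ and $s'$ are members of their carriers which are incident to $v$. We omit a test if it compares a stream with itself. We also allow the letter $\alpha_0(s)$ to select $\beta$ from two layers other than $\alpha$. If $v$ is a block, it evaluates the test from the fields of $s$ and $s'$. If $v$ is an agent, one of its actions gets a new field with range $\{1-a,\dots,a-1\}$. This field is scheduled in phase $|\mathcal{S}|D$, and its target is the test.

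\textit{3) States and cost.} Each block stores the phase and the fields of its incident signals in the current round. It stores the first letter of each stream that it emits. It also stores sums modulo $2a$, over completed rounds, of each such stream and of each recorded field which has a target. It raises a permanent \textit{error flag} if a recorded field violates its schedule. It raises a permanent \textit{void flag} if it evaluates or records a nonzero test. The cost $d(X_T)$ is given by the first applicable rule:
\begin{enumerate}
 \item[C1.] If $T$ is not a multiple of $R$, the cost is $0$.
 \item[C2.] If an error flag is raised, or the sum of some field differs from the sum of its targets modulo $2a$, the cost is $1$.
 \item[C3.] If a void flag is raised, the cost is $0$.
 \item[C4.] Otherwise, the cost is a \textit{verdict} in $\{0,1\}$, which we specify in each application.
\end{enumerate}
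Rule C1 depends only on the stored phase. Rule C2 is a function of $X_T$, because the sum of each target is determined by the sums and first letters of the streams.

\begin{lemma} \label{lem:force}
Let $T$ be a multiple of $R$.

(a) The agents can write all targets on schedule in every run. Then each node incident to a member $s$ of the carrier of $\alpha$ has $\alpha_\tau(s)$ by phase $|\mathcal{S}|D$ of round $\tau$.

(b) If $\mathcal{J}(\boldsymbol{g})=0$, then all schedules are respected and every field with a target equals that target, in every round of every run.
\end{lemma}

\begin{proof}
The letter on the parent of $s$ is written in phase $(e(s)-1)D$ and reaches the emitter of $s$ by phase $e(s)D$. Part (a) follows by induction on $e(s)$.

For (b), rule C2 excludes errors of schedule. Consider a field with range $F$, and suppose that in some run it first misses its target in round $\tau$. Let $\Delta$ be the sum of its targets minus the sum of its entries, modulo $2a$. The set $F$ consists of fewer than $2a$ consecutive integers, so $\Delta\neq0$ after round $\tau$.

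A nonempty proper arc of the cyclic group $\mathbb{Z}_{2a}$ is not invariant under a nonzero translation. Thus, some $\lambda\in F$ satisfies $\Delta+\lambda\notin F$ modulo $2a$. The target in the next round is either a free letter or the difference of two independent free letters. Hence, we can continue the run so that this target is $\lambda$. Whichever entry $\lambda'\in F$ the agent writes, the new discrepancy $\Delta+\lambda-\lambda'$ is nonzero. Repeating this choice until time $T$ gives a run with cost $1$, a contradiction.
\end{proof}

\begin{remark}
An action may be visible to many agents, so we cannot ask an agent to pass all its data to a block for inspection. A test avoids this difficulty. On the runs which matter, its field is identically zero.
\end{remark}

\subsection{Analysis for Networks Which Are Not Tree-Nested}

In this subsection, we take $\Sigma=\{0,1,2\}$ and a finite set of labels $\Lambda$. A \textit{constraint automaton} is a deterministic finite automaton which reads two words $x,y\in\Sigma^\nu$ in parallel. Its transitions may depend on the position. Its last state determines a relation $E(x,y)\subseteq\Lambda^2$, and we require $E(x,x)$ to lie in the diagonal. A \textit{solution of length $\nu$} is a map $\varphi:\Sigma^\nu\to\Lambda$ with $(\varphi(x),\varphi(y))\in E(x,y)$ for all $x,y$.

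\begin{lemma} \label{lem:sim}
Suppose that the network is not tree-nested. From any constraint automaton, we can construct a system with costs in $\{0,1\}$ and an agent $i$ such that, for $T=(\nu+1)R$:

(a) The optimal cost is $0$ if and only if there is a solution of length $\nu$.

(b) If $\mathcal{J}(\boldsymbol{g})=0$ and agent $i$ uses memory $m$, then there is a solution $\varphi$ such that, for each $\mu\leq\nu$, fixing the first $\mu$ letters in $\varphi$ yields at most $m$ distinct functions.

The size of the system depends only on the network, $|\Lambda|$, and the number of automaton states. The system is time-invariant if the transitions of the automaton do not depend on the position.
\end{lemma}

\begin{proof}
Take a path between agents $i\neq j$ which contains no signal known to both. Its first signal known to $j$ is hidden from $i$, and so it is not the first signal on the path. From there, we continue to $j$ through signals hidden from $i$, using Lemma \ref{lem:know}(b). This gives a walk
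\begin{equation*}
 i=v_0,\ s_1,\ v_1,\ \dots,\ s_r,\ v_r=j
\end{equation*}
and an index $1\leq\ell<r$, such that $s_1,\dots,s_\ell$ are hidden from $j$ and $s_{\ell+1},\dots,s_r$ are hidden from $i$.

The signals hidden from $j$ form a carrier, on which we place a layer $\alpha$. On the signals hidden from $i$, we place two layers $\beta^0,\beta^1$ with the same parents. Let $\sigma:=0$ if $\alpha_0(s_\ell)=0$, and $\sigma:=1$ otherwise. At each $v_e$, $0<e<r$, we place the tests
\begin{align*}
 &\alpha_\tau(s_e)-\alpha_\tau(s_{e+1}) &&\text{if } e<\ell,\\
 &\alpha_\tau(s_\ell)-\beta^\sigma_\tau(s_{\ell+1}) &&\text{if } e=\ell,\\
 &\beta^b_\tau(s_e)-\beta^b_\tau(s_{e+1}),\ b=0,1, &&\text{if } e>\ell.
\end{align*}
Let $x$ and $y$ be the words formed by $\beta^0(s_r)$ and $\beta^1(s_r)$ in rounds $1,\dots,\nu$. The block which emits the origin of $s_r$ runs the automaton on $(x,y)$.

One action of $i$ gets a field for an answer $\lambda\in\Lambda$, and one action of $j$ gets a field for an answer $(\lambda_0,\lambda_1)\in\Lambda^2$. The recorders store these fields and raise the error flag if any step follows a nonblank answer. Thus, answers are allowed only at time $T-1$, when it is too late for an agent to read them. The verdict is $0$ exactly when both answers are given and
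\begin{equation} \label{eq:verdict}
 (\lambda_0,\lambda_1)\in E(x,y),\qquad \lambda=\lambda_\sigma.
\end{equation}

Suppose that $\varphi$ is a solution. Let all agents write their targets. Agent $i$ applies $\varphi$ to the word formed by $\alpha(s_1)$ in rounds $1,\dots,\nu$, and agent $j$ answers $(\varphi(x),\varphi(y))$. If all tests vanish, then the word of agent $i$ is $x$ for $\sigma=0$ and $y$ for $\sigma=1$, so \eqref{eq:verdict} holds. Otherwise, rule C3 applies. Hence, the performance is $0$.

Conversely, let $\mathcal{J}(\boldsymbol{g})=0$. For $x,y\in\Sigma^\nu$, consider two runs. In both, all streams of $\beta^0$ are $0x$ and all streams of $\beta^1$ are $1y$. All streams of $\alpha$ are $0x$ in the first run and $1y$ in the second. Then $\sigma=0$ in the first run and $\sigma=1$ in the second. By Lemma \ref{lem:force}(b), all test fields are zero and no void flag is raised, so \eqref{eq:verdict} holds in both runs.

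Agent $j$ reads no signal which carries $\alpha$, so it gives the same answer in both runs. Agent $i$ reads no signal which carries $\beta^0$ or $\beta^1$. Hence, its answer is a function $\varphi_0(x)$ in the first run and a function $\varphi_1(y)$ in the second. By \eqref{eq:verdict}, $(\varphi_0(x),\varphi_1(y))\in E(x,y)$ for all $x,y$. Taking $x=y$ gives $\varphi_0=\varphi_1$, so this map is a solution. This proves (a).

In these runs, the readings of agent $i$ in a round are determined by the letter of $\alpha$ in that round. Thus, $\varphi_0(x)$ depends on the first $\mu$ letters of $x$ only through the memory of $i$ after round $\mu$. This proves (b) for $\mu<\nu$. For $\mu=\nu$, note that the readings at time $T-1$ contain only zero tests and blanks. So the answer is determined by $M^i_{T-1}$ and takes at most $m$ values.
\end{proof}

\begin{theorem} \label{thm:neg}
On any network which is not tree-nested, the following hold for systems with costs in $\{0,1\}$.

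(a) There is a time-invariant system whose optimal cost is $0$ for all $T$, but in which, whenever $R$ divides $T$, every strategy with memory less than $2^{T/(2R)-2}$ has performance $1$.

(b) For some fixed $q$, it is NEXP-complete to decide whether a system of size at most $q$, given by its tables for $t=0,\dots,T-1$, has optimal cost $0$.

(c) It is undecidable whether a given time-invariant system has optimal cost $0$ for all $T$.
\end{theorem}

\begin{proof}
We regard a word $u2v$, with $u$ and $v$ binary, as the point $(\bar u,\bar v)$. Here, $\bar u$ is the number represented by $u$ with the least significant digit first, and the empty word represents $0$. We compare two points only if their separators have the same position. A finite automaton can test whether a coordinate is zero, and whether a coordinate of $y$ equals that of $x$ or exceeds it by one. Unless specified otherwise below, $E(x,y)$ is the diagonal if $x=y$ and is $\Lambda^2$ if $x\neq y$.

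For (a), let $\Lambda=\{0,1\}$. Through $E(x,x)$, require the label $1$ at $(0,0)$ and the label $0$ at every other point with a zero coordinate. Require equal labels at $(\bar u,\bar v)$ and $(\bar u+1,\bar v+1)$. Solutions of every length exist, and each satisfies $\varphi(u2v)=1$ exactly when $\bar u=\bar v$. By Lemma \ref{lem:sim}(a) and rule C1, the optimal cost is always $0$. For $\nu\geq1$, let $\mu:=\lfloor(\nu-1)/2\rfloor$. The $2^\mu$ binary prefixes of length $\mu$ yield distinct functions of the remaining letters. By Lemma \ref{lem:sim}(b), performance $0$ requires $m\geq2^\mu\geq2^{T/(2R)-2}$. For $\nu=0$, the bound is trivial.

For (b), an exponential-time algorithm can guess a strategy and check all runs. For hardness, fix an NEXP-complete language. On an input $w$, start a nondeterministic one-tape machine with the $e$-th letter of $w$ in cell $2^{e-1}$, an end marker in cell $2^{|w|}$, and blanks elsewhere. The machine first gathers the letters and then runs an acceptor for the language. It uses fewer than $2^\mu$ steps and cells, where $\mu>|w|$ is polynomial in $|w|$. If it accepts, it idles in cell $0$.

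The standard encoding of computation tables gives a fixed set $\Lambda$ of Wang tiles such that acceptance is equivalent to a tiling of the $2^\mu\times2^\mu$ square with boundary conditions. These conditions specify the initial configuration in the bottom row, acceptance in the top left corner, and that no head crosses the sides. Take $\nu=2\mu+1$ and identify the cells with the words $u2v$ with $|u|=|v|=\mu$. Let $E(x,y)$ express the compatibility of neighboring tiles, and let $E(x,x)$ express the boundary conditions. The latter depend only on whether each of $u,v$ consists entirely of zeros or of ones and, when $u$ has exactly one digit $1$, on the input symbol assigned to that digit. Thus, an automaton with position-dependent transitions and a fixed number of states suffices. Lemma \ref{lem:sim}(a) gives a polynomial-time reduction.

For (c), use an arbitrary set of Wang tiles without boundary conditions. The transitions do not depend on the position. Solutions of all lengths exist exactly when all finite rectangles can be tiled, i.e., when the plane can be tiled. This property is undecidable \cite{berger}.
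\end{proof}

\subsection{Optimality of the Height}

Next, we show that no other allocation or information state can lower the height of the memory bound in Theorem \ref{thm:dp}.

\begin{theorem} \label{thm:tower}
Consider a tree-nested network of height $H\geq1$. For every $N\geq1$, there are a time-invariant system of size at most $cN$ with costs in $\{0,1\}$ and a horizon $T$, such that every optimal strategy needs memory at least $\exp_H(N)$.
\end{theorem}

\begin{proof}
\textit{Step 1) Carriers.} There is a root path with $H$ subsystems that contain live signals. List them as $n_1,\dots,n_H$, starting from the deepest. Choose agents $k_1\in A^{n_1}$ and $k_\ell\in A^{n_\ell}\setminus A^{n_{\ell-1}}$ for $\ell\geq2$. Agent $k_1$ knows a live signal and therefore reads one. Let $S_*$ be the connected component of the set of live signals which contains those read by $k_1$. It is a carrier. Set $S_\ell:=S^{n_\ell}$ if $n_\ell\neq\rho$, and $S_H:=S_*$ if $n_H=\rho$.

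By Lemma \ref{lem:tree}(c), the sets $S_1\subseteq\dots\subseteq S_H\subseteq S_*$ are connected carriers, and $k_\ell$ reads a member of $S_\ell$. The latter also holds if $n_\ell=\rho$, because $k_1$ and $k_\ell$ both read members of a chain ending in $B^\rho$. It follows that the actions of $k_\ell$ lie in $S_*$. Moreover, $k_\ell$ reads no member of $S_{\ell'}$ for $\ell'<\ell$.

We place a layer $\alpha^\ell$ on each $S_\ell$ and a layer $\varepsilon$ on $S_*$. Within each layer, we test all pairs of adjacent signals. These tests vanish exactly when all streams in each layer agree. A block which emits an output in $S_1$ emits a stream of every layer, and we designate one such block as the \textit{verifier}.

\textit{Step 2) Encrypted messages.} Let $\Omega:=\{*\}\cup\{0,1\}^3$, identified with $\mathbb{Z}_9$. Take $\Sigma$ large enough that, under fixed surjections, a letter of $\alpha^\ell$ encodes a bit $b^\ell_\tau$ and a key in $\Omega$, while a letter of $\varepsilon$ encodes an element of $\Omega^H$. One action of $k_\ell$ gets a field for a \textit{ciphertext} in $\Omega$, scheduled in phase $|\mathcal{S}|D$. The \textit{message} $\omega^\ell_\tau$ is the ciphertext minus the key.

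This action also carries $\varepsilon$. Its recorder raises the void flag if the $\ell$-th component of $\varepsilon$ in round $\tau+1$ differs from the ciphertext in round $\tau$. Thus, if all targets are written and no void flag is raised, the verifier learns every message with a lag of one round. Below, statements about messages refer to all rounds except the last.

\textit{Step 3) Required messages.} Let $N_0:=N$ and $N_\ell:=N_{\ell-1}(2^{N_{\ell-1}}+1)$. We will enforce the recursion
\begin{equation} \label{eq:rule}
 \omega^\ell_\tau=G_\ell\big(\omega^\ell_{\tau-1},\,b^\ell_\tau,\,\omega^\ell_{\tau-N_{\ell-1}}\big),
\end{equation}
where messages in negative rounds are $*$. For $\ell<H$, a triple consists of a marker, a digit, and a carry, and $G_\ell(\omega,b,\omega')$ is defined as follows:
\begin{itemize}
 \item If $\omega=*$, it is $(1,0,0)$ for $b=1$ and $*$ for $b=0$.
 \item If $\omega\neq*$ and $\omega'=*$, it is $(0,0,0)$.
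 \item Otherwise, let $\xi$ and $\zeta$ be the marker and digit of $\omega'$. Let $\chi$ be $1$ if $\xi=1$ and the carry of $\omega$ if $\xi=0$. The value is $(\xi,\zeta\oplus\chi,\zeta\chi)$.
\end{itemize}
We say that \textit{timer $\ell$ starts} in the first round with $b^\ell_\tau=1$. It \textit{rings} in the first round in which a message with marker $1$ follows a message with carry $1$. Under \eqref{eq:rule}, the messages from the start onward list $0,1,2,\dots$ in binary, with $N_{\ell-1}$ digits per number and the first digit marked. The first overflow occurs while writing $2^{N_{\ell-1}}$. Hence, the timer rings exactly $N_\ell$ rounds after it starts.

Timer $0$ is a counter inside the verifier. The disturbance may start it once, in any round, without affecting any signal. It rings $N$ rounds later.

Finally, $G_H(\omega,b,\omega'):=(b,\xi,0)$, where $\xi$ is the first entry of $\omega'$, or $0$ if $\omega'=*$. Thus, agent $k_H$ must repeat its bits after $N_{H-1}$ rounds.

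\textit{Step 4) Verdict.} For each $\ell=1,\dots,H$, the verifier makes two checks:
\begin{itemize}
 \item If timer $\ell-1$ starts in round $\tau'$ and rings in round $\tau>\tau'$, it checks that $\omega^\ell_\tau=G_\ell(\omega^\ell_{\tau-1},b^\ell_\tau,\omega^\ell_{\tau'})$.
 \item If timer $\ell-1$ starts in round $0$, it checks that $\omega^\ell_\tau=G_\ell(\omega^\ell_{\tau-1},b^\ell_\tau,*)$ in every round before it rings.
\end{itemize}
The verdict is $1$ exactly when a check fails. This system is time-invariant and has size at most $cN$. If the agents write their targets and follow \eqref{eq:rule}, then every run is either void or passes all checks. So the optimal cost is $0$.

\textit{Step 5) Enforcement.} Let $T$ be a multiple of $R$ and let $\mathcal{J}(\boldsymbol{g})=0$. By Lemma \ref{lem:force}(b), all targets are written. Fix one letter to represent each encoded value. Call a run \textit{honest} if it uses these letters, all streams in each layer agree, $\varepsilon_0$ encodes zero, and $\varepsilon$ reports all ciphertexts correctly. Every choice of bits, keys, and start of timer $0$ gives an honest run, and no honest run is void.

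We prove by induction on $\ell$ that \eqref{eq:rule} holds in all honest runs. Suppose that it holds below level $\ell$ but fails at level $\ell$ in round $\tau$ of an honest run. Form a second honest run with the same bits and keys at levels $\ell,\dots,H$, in which timer $\ell-1$ starts in round $\max\{\tau-N_{\ell-1},0\}$. By the induction hypothesis, the messages below level $\ell$ depend only on the bits. So we can choose the keys at those levels to reproduce the ciphertexts of the first run.

Agents $k_\ell,\dots,k_H$ read only letters of $\alpha^\ell,\dots,\alpha^H,\varepsilon$, zero tests, and ciphertexts. By induction on time, their readings and ciphertexts agree in the two runs before the last round. The violation therefore recurs in the second run. Timer $\ell-1$ is accurate, so one of the two checks detects it. This contradicts $\mathcal{J}(\boldsymbol{g})=0$.

\textit{Step 6) Memory.} Let $K:=N_{H-1}$ and $T:=(2K+1)R$. Consider honest runs in which all bits and keys below level $H$ are zero. At level $H$, let the bits in rounds $0,\dots,K-1$ be arbitrary, and choose the key in round $K-1$ so that the ciphertext is zero. Let all later bits and keys be zero. In rounds $K,\dots,2K-1$, the readings of $k_H$ are then determined by its own earlier ciphertexts from these rounds. Hence, its memory at the start of round $K$ determines all its messages in these rounds. By \eqref{eq:rule}, these messages reveal the first $K$ bits. Therefore, $m\geq2^K\geq\exp_H(N)$.
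\end{proof}

\subsection{Result for All Networks}

We now combine the preceding results.

\begin{theorem} \label{thm:main}
For any network as in Section \ref{sec:form}, the following statements about Problem \ref{prob:1} are equivalent.
\begin{enumerate}
 \item The network is tree-nested.
 \item For each $q$, there is an $m$ such that every system of size at most $q$ has, for every $T$, an optimal strategy with memory $m$.
 \item Every time-invariant system has optimal strategies with memory $2^{o(T)}$.
 \item For each $q$, the optimal cost of systems of size at most $q$ with costs in $\{0,1\}$ can be computed in time polynomial in $T$.
 \item It is decidable whether a time-invariant system with costs in $\{0,1\}$ has optimal cost $0$ for all $T$.
\end{enumerate}
If these statements hold and $H\geq1$, then the least $m$ in statement 2 is $\exp_H(q^{\Theta(1)})$ as $q\to\infty$.
\end{theorem}

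\begin{proof}
By Theorem \ref{thm:dp}, statement 1 implies the others. If statement 1 fails, then the others fail by Theorem \ref{thm:neg}. For statement 4, we use that $\mathrm{P}\neq\mathrm{NEXP}$ by the time hierarchy theorem. The last assertion follows from Theorems \ref{thm:dp} and \ref{thm:tower}.
\end{proof}

\begin{remark}
Statement 4 does not refer to any particular notion of information state. On a network which is not tree-nested, it excludes every DP that performs a bounded computation per time step for systems of a given size. Since the costs in Theorem \ref{thm:neg} are $0$ or $1$, its memory bound also applies to every strategy with a worst-case loss smaller than $1$.
\end{remark}

The criterion takes a simple form when each agent has its own block and forwards what it hears.

\begin{corollary} \label{cor:local}
Suppose that each agent $k$ has its own block with one sensor output, and one action which enters only that block. Suppose that blocks influence each other only through further outputs, which no agent reads. Let $\preceq$ be a preorder on $\mathcal{K}$. Let agent $k$ read the sensor of $j$ exactly when $j\preceq k$, and the action of $j$ only when $j\preceq k$. Then the network is tree-nested if and only if $i$ and $j$ are comparable whenever (a) $i,j\preceq k$ for some $k$, or (b) their blocks are connected by couplings, regardless of direction.
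\end{corollary}

\begin{proof}
The sensor and the action of $j$ both have audience $\{k:j\preceq k\}$, and the couplings have an empty audience. If incomparable agents satisfy (a) or (b), then a path through their sensors joins them without a signal known to both.

Conversely, assume the condition, and suppose that a path joins $i$ and $j$ without a signal known to both. List the owners of its sensors and actions in order. Consecutive owners satisfy (a) or (b), so they are comparable. All owners lie in the set $O$ of agents which are not below both $i$ and $j$. By (a), the members of $O$ below a given owner have a least element, up to equivalence in $\preceq$. Comparable owners have the same least element, so all owners do. The first owner is below $i$ and the last is below $j$. Hence, this element of $O$ is below both, a contradiction.
\end{proof}

\section{An Example with Three Independent Plants} \label{sec:ex}

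In this section, we consider three agents with decoupled dynamics
\begin{equation}
 X^k_{t+1}=f^k(X^k_t,U^k_t,W^k_t),\qquad k=1,2,3.
\end{equation}
Each agent observes its own state perfectly. Agent $3$ also observes $X^1_t$ and $X^2_t$, and there is no other communication. This information structure is partially nested \cite{hochu}. With LQG plants and independent noises, it has finite-dimensional sufficient statistics \cite[Example 4]{nl}. However, it is not tree-nested, because agents $1$ and $2$ are incomparable and agent $3$ hears both.

\begin{corollary} \label{cor:three}
There are three finite time-invariant plants of this form, and a terminal cost with values in $\{0,1\}$, for which agent $1$ stores $\Omega(T)$ bits in every optimal strategy whenever $R$ divides $T$. The same holds for deterministic strategies which minimize the expected cost under independent, uniformly distributed primitive variables.
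\end{corollary}

\begin{proof}
Apply the construction in Theorem \ref{thm:neg}(a) with $i=1$ and $j=2$, and then let each block emit its entire state. The optimal cost remains $0$. The proof of Lemma \ref{lem:force}(b) does not depend on what the agents read. In the runs used in Lemma \ref{lem:sim}, and before time $T$, the state of block $1$ is determined by the letters of $\alpha$, and that of block $2$ by the letters of $\beta^0$ and $\beta^1$. Hence, that proof applies with $(M^1_t,X^1_t)$ in place of $M^1_t$, and gives $m|\mathcal{X}^1|\geq2^{T/(2R)-2}$. Finally, every run has positive probability, so the expected cost is $0$ exactly when the worst-case cost is $0$.
\end{proof}

Agent $1$ knows its own state, receives no messages, and learns nothing about the disturbances of the other plants. It must nevertheless retain a number of bits proportional to the length of its history. By Corollary \ref{cor:local}, bounded memory is restored for the worst-case cost if agent $3$ stops observing $X^2_t$, and also if agent $2$ starts observing $X^1_t$. For the expected cost, Corollary \ref{cor:three} concerns exact optimality only, and it gives no constant lower bound on the loss of a smaller controller.

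\section{Conclusion} \label{sec:conc}

In this paper, we classified networks with fixed delays, in which every action enters the plant, for minimax control of finite systems with a terminal cost. If the signals known to any two agents separate them, then a DP on a canonical tree of subsystems gives optimal strategies with horizon-independent memory. The tower height of this memory is the height of the network, provided that some agent receives information from the plant. On all other networks, some systems require a number of bits linear in the horizon. Our results do not cover additive costs, channels whose messages cannot enter the plant, or links which the disturbance can interrupt. It also remains open which networks admit horizon-independent memory when a small loss in the expected terminal cost is allowed.

\end{document}
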